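# Efficiency Loss in Cournot Games with Coalitions of Unequal Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cournot games whose players share one concave utility function (or one convex cost function) but differ in size, as happens when identical participants form coalitions. The market supply curve is convex and differentiable (or the market demand curve is concave and differentiable). Johari and Tsitsiklis showed that identical participants attain at least $2/3$ of the maximal aggregate surplus, both when they act separately and when they act as one. We show that this guarantee extends to every coalition structure of $M$ participants if and only if $M\le 13$. We find the exact worst case ratio for every $M$; it is asymptotic to $3M^{-1/3}$. For players of arbitrary sizes, the $2/3$ guarantee holds whenever sizes differ by a factor of at most $(13+3\sqrt{15})/2\approx 12.31$, and this constant is best possible. We also compute the limiting worst case loss in large markets with a given size ratio, which is positive for every ratio above one. Our main tool is a truncated Herfindahl index, which determines the worst case ratio for every size distribution to within a factor of $4/3$.

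## 1 Introduction

In a Cournot game, each player selects a quantity and anticipates its effect on the price. The resulting loss of aggregate surplus can be almost total. Johari and Tsitsiklis [10] identified three settings in which it is bounded. Consider buyers with concave utility functions who face a convex supply curve. A single buyer attains at least $2/3$ of the maximal surplus. If the supply curve is differentiable, $N$ identical buyers attain at least $2N/(2N+1)$. If it is affine, arbitrary buyers attain at least $2/3$. The same bounds hold for sellers who face a concave demand curve.

We ask how far the first two results can be extended. They describe the two extreme ways of organizing a population of identical participants: one cartel, or none. They also cover coalitions of equal size, since such coalitions are again identical players. One might expect every other coalition structure to retain $2/3$ of the surplus as well, since none is more concentrated than a single cartel. This expectation is false. A partial cartel can raise the payoff of every participant while destroying nearly all of the surplus, in a market where both extremes are nearly efficient.

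We quantify this effect in the model where a player of size $k$ has utility $k\,u(x/k)$ for a common function $u$. On the producer side, this is the model of Perry and Porter [13], in which firms have one technology and differ in their stocks of capital. Farrell and Shapiro [4] and McAfee and Williams [11] used models of this kind to ask when a transfer of capital or a merger raises welfare. The source of inefficiency is familiar from that literature: large firms use their capital less intensively than small ones. Our concern is how large the resulting loss can be.

Several authors have bounded the efficiency loss of Cournot games under other assumptions. Anderson and Renault [1] relate surplus to the curvature of demand when marginal costs are constant. Corchón [3] and Guo and Yang [5] treat parametric families of demand curves, with bounds in terms of equilibrium market shares; Corchón finds that asymmetric costs can cause large losses. Tsitsiklis and Xu [15] treat convex demand. They also show by example that monopoly can be more efficient than Cournot competition, and point out that concave demand requires a different analysis. Our bounds depend only on the sizes of the players, and not on the curve or the equilibrium.

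The effect of coalitions on worst case efficiency was studied for congestion games by Hayrapetyan, Tardos, and Wexler [7]. Cominetti, Correa, and Stier-Moses [2] use the Herfindahl index to bound losses in routing games. For Cournot games, Immorlica, Markakis, and Piliouras [8] study the profits of stable coalition structures under linear demand. Zhang, Johari, and Rajagopal [16] study welfare with coalitions of equal size and uncertain production. Harks and Miller [6] obtain the bound $2N/(2N+1)$ for symmetric players in networks. We know of no earlier tight bounds for a general common technology and unequal sizes.

Section 2 treats Cournot oligopsony with a convex, differentiable supply curve. After an example, we prove a lower bound on efficiency for every vector of sizes. The bound is always within a factor of $4/3$ of the worst case, and it is exact on a class of markets with two sizes. These markets are extremal, which gives the thresholds $(13+3\sqrt{15})/2$ and $M=13$, as well as the exact worst case over all coalition structures. We then consider large markets and affine supply curves. Section 3 transfers the results to Cournot oligopoly.

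## 2 Cournot Oligopsony

There are $N$ players who buy a single resource. Player $n$ has *size* $\sigma_n>0$, where $\sum_n\sigma_n=1$, and obtains utility $\sigma_nU(x_n/\sigma_n)$ from the quantity $x_n\ge0$. We call $z_n=x_n/\sigma_n$ the *intensity* of player $n$.

Suppose, for example, that $M$ consumers with the same concave utility $u$ are partitioned into $N$ coalitions, each maximizing the total payoff of its members. A coalition with $k_n$ members does best to divide its purchase equally, so its utility is $k_nu(x_n/k_n)$. This is our model with $\sigma_n=k_n/M$ and $U(z)=Mu(z/M)$.

**Assumption 1** *The function $U$ is continuous, concave, and nondecreasing on $[0,\infty)$, with $U(0)\ge0$ and a finite right derivative $U'(0)$.*

**Assumption 2** *The price function $p$ is convex, nondecreasing, and differentiable on $[0,\infty)$, with $p(0)\ge0$ and $p(q)\to\infty$ as $q\to\infty$. The cost of supply is $C(q)=\int_0^qp(y)\,dy$.*

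We require differentiability because, without it, even identical players can suffer arbitrarily high losses [10, Example 2].

Write $q=\sum_nx_n$. The payoff to player $n$ is $\sigma_nU(z_n)-x_np(q)$. The aggregate surplus and its maximal value are
$$S(\boldsymbol x)=\sum_n\sigma_nU(z_n)-C(q),\qquad S^*=\max_{t\ge0}\,[U(t)-C(t)].$$
The second formula follows from Jensen's inequality: it is efficient to give all players the same intensity.

Each payoff is concave in the player's own quantity, and a Nash equilibrium exists by the argument of [10, Proposition 2]. By concavity, $\boldsymbol x$ is a Nash equilibrium if and only if
$$U(z)\le U(z_n)+\big(p(q)+x_np'(q)\big)(z-z_n)\quad\text{for all } z\ge0\text{ and all }n. \tag{1}$$

Let $E(\boldsymbol\sigma)$ be the infimum of $S(\boldsymbol x)/S^*$ over all $U$ and $p$ that satisfy Assumptions 1 and 2 with $S^*>0$, and over all Nash equilibria $\boldsymbol x$. Our examples will use piecewise linear utilities. The next proposition shows that they depend neither on the kink in $U$ nor on the selection of an equilibrium. Its first claim is essentially [10, Lemma 11].

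**Proposition 1** *Suppose that Assumptions 1 and 2 hold, with $U(0)=0$ and $S^*>0$. Let $\boldsymbol x$ be a Nash equilibrium with $p'(q)>0$. Then $\boldsymbol x$ is the only Nash equilibrium. Moreover, $S(\boldsymbol x)/S^*$ is a limit of equilibrium ratios in games with the same $\boldsymbol\sigma$ and $p$, whose utility functions are continuously differentiable and vanish at zero.*

*Proof.* Let $\hat{\boldsymbol x}\ne\boldsymbol x$ be an equilibrium with total $\hat q$. If $\hat q\ge q$, some player has $\hat x_n>x_n$, and then $p(\hat q)+\hat x_np'(\hat q)>p(q)+x_np'(q)$. If $\hat q<q$, some player has both inequalities reversed. Either case contradicts (1), since supergradients of a concave function are nonincreasing.

Next, let $U^\eta(z)=\eta^{-1}\int_0^\eta[U(z+y)-U(y)]\,dy$. These functions satisfy Assumption 1, are continuously differentiable, and converge uniformly to $U$ as $\eta\to0$. The corresponding equilibria are bounded, since any positive equilibrium total has price at most $U'(0)$. Each limit point is an equilibrium for $U$, and so equals $\boldsymbol x$. Hence the equilibrium surplus converges to $S(\boldsymbol x)$, while the maximal surplus converges to $S^*$. □

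We begin with a market in which a partial cartel is much worse than either extreme. We write $y^+=\max\{y,0\}$.

**Example 1** Fix an integer $k\ge3$. There are $M=k^3+k^2$ consumers, each with utility
$$u(x)=x+k^3\min\{x,k+1\}+k^2(x-k-1)^+ .$$
Let $q_0=kM=k^4+k^3$. Set $p(y)=0$ for $y\le q_0-2$, set $p(y)=(y-q_0+2)^2/4$ on $[q_0-2,q_0]$, and set $p(y)=1+y-q_0$ for $y\ge q_0$. The efficient total is $q_0+k^3$, which is less than $k+1$ per consumer. Thus $S^*=k^7+O(k^6)$.

With no coalitions, each consumer buys $z=(q_0+k^3)/(M+1)<k+1$ and has payoff $z^2$. The total lies between $q_0$ and the efficient total. A coalition of all consumers buys between $q_0-2$ and $q_0$. In both cases the surplus is $k^7+O(k^6)$, so the loss vanishes as $k\to\infty$.

Now let $k^3$ consumers form a cartel, while the other $k^2$ stay separate. Suppose that the cartel buys $k^3$, or one unit per member, and that each outsider buys $k^2$. The total is $q_0$, and $p(q_0)=p'(q_0)=1$. The marginal utilities are $1+k^3$ and $1+k^2$, so (1) holds.

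Each member now has payoff $k^3$, and each outsider has payoff $2k^4-k^2$. Both exceed $(k+1)^2$, so every consumer gains from the cartel. However, the aggregate surplus is
$$k^6+k^2(2k^4-k^2)+q_0-C(q_0)=3k^6+O(k^4).$$
The ratio $S(\boldsymbol x)/S^*$ is therefore asymptotic to $3/k$, and hence to $3M^{-1/3}$. □

We will see that Example 1 is asymptotically the worst possible. For $0<r\le1$, define the *truncated Herfindahl index*
$$H_{\boldsymbol\sigma}(r)=\min\Big\{\sum_nb_n^2\;:\;0\le b_n\le\sigma_n,\ \sum_nb_n=r\Big\}. \tag{2}$$
The minimizer is $b_n=\min\{\sigma_n,h\}$, where the level $h$ is chosen so that the sum is $r$. In words, we trim the largest players until a total size $r$ remains, and then sum the squared sizes. At $r=1$ this is the usual Herfindahl index of the sizes. We have
$$h\ge r/N,\qquad r^2/N\le H_{\boldsymbol\sigma}(r)\le\min\{rh,\,r^2\}. \tag{3}$$

The index is continuous in $r$. Scaling down a feasible vector shows that $H_{\boldsymbol\sigma}(r)/r^2$ is nondecreasing. It follows that the equation
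$$\Big(N+\frac2\rho\Big)H_{\boldsymbol\sigma}(\rho)=(2-\rho)^2 \tag{4}$$
has a unique solution $\rho=\rho(\boldsymbol\sigma)$ in $(0,1)$: the left side increases from $0$ to more than $1$, while the right side decreases from $4$ to $1$. Furthermore,
$$\rho(\boldsymbol\sigma)\ge r\quad\Longleftrightarrow\quad(N+2/r)H_{\boldsymbol\sigma}(r)\le(2-r)^2. \tag{5}$$
Averaging feasible vectors in (2) shows that $H_{\boldsymbol\sigma}(r)$ is convex in $\boldsymbol\sigma$. By (5), for fixed $N$ the function $\rho(\boldsymbol\sigma)$ is symmetric and quasiconcave.

**Theorem 2** *Let $\boldsymbol\sigma$ be any vector of sizes, and let $\rho=\rho(\boldsymbol\sigma)$.*

1. *Under Assumptions 1 and 2, every Nash equilibrium satisfies $S(\boldsymbol x)\ge\rho S^*$. Thus $E(\boldsymbol\sigma)\ge\rho$.*
2. *$E(\boldsymbol\sigma)\le\min\{4\rho/3,\ 2N/(2N+1)\}$.*
3. *If the sizes take at most two distinct values and $\rho\le\max\{2/3,\,1-1/N\}$, then $E(\boldsymbol\sigma)=\rho$.*

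*Proof.* We use two lemmas, both of which are needed again later. Given a Nash equilibrium $\boldsymbol x$, define
$$s=p'(q),\qquad V(z)=U(z)-p(q)z,\qquad \Pi=qp(q)-C(q),\qquad D(t)=\int_q^t\big(p(y)-p(q)\big)\,dy.$$
Then
$$S(\boldsymbol x)=\Pi+\sum_n\sigma_nV(z_n),\qquad U(t)-C(t)=\Pi+V(t)-D(t). \tag{6}$$
Condition (1) says that $sx_n$ is a supergradient of $V$ at $z_n$. Since $p$ is nondecreasing and convex,
$$\Pi\ge0,\qquad D(t)\ge\tfrac s2\big((t-q)^+\big)^2. \tag{7}$$

The bounds (7) amount to the comparison, made in [10], with a price function that is flat up to $q$ and affine afterwards. The other step in [10] replaces each utility by its tangent, which here would discard the common technology. We instead apply (1) at two points, with weights that depend on the player. Summing first order conditions as inequalities is standard in routing games [2, 14].

**Lemma 3** *Suppose that Assumptions 1 and 2 hold. Let $\boldsymbol x$ be a Nash equilibrium, let $t\ge0$, and let $\boldsymbol b$ be feasible in (2). Then*
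$$S(\boldsymbol x)-r\big(U(t)-C(t)\big)\ge(1-r)\Pi+rD(t)+s\sum_n(x_n^2-tb_nx_n). \tag{8}$$

*Proof of Lemma.* Applying (1) at $z=0$ and at $z=t$ gives
$$V(z_n)\ge sx_nz_n,\qquad V(z_n)\ge V(t)+sx_n(z_n-t).$$
Multiply the first inequality by $\sigma_n-b_n$ and the second by $b_n$, and add:
$$\sigma_nV(z_n)\ge b_nV(t)+s(x_n^2-tb_nx_n). \tag{9}$$
Now sum over $n$ and use (6). □

The second lemma supplies our remaining examples.

**Lemma 4** *Let $0<\gamma\le m$, and let $x_n$ be the median of $\gamma$, $\sigma_n$, and $m$. Put $q=\sum_nx_n$ and*
$$W=m\sum_n\min\{\sigma_n,m\}+\gamma\sum_n(\gamma-\sigma_n)^+,\qquad B=m-\tfrac12(1-q)^2 .$$
*If $q\le1$ and $B>0$, then $E(\boldsymbol\sigma)\le W/B$.*

*Proof of Lemma.* Let
$$V_0(z)=m\min\{z,1\}+\gamma(z-1)^+. \tag{10}$$
If $\sigma_n>m$, then $x_n=m$ and $z_n<1$. If $\sigma_n<\gamma$, then $x_n=\gamma$ and $z_n>1$. Otherwise $z_n=1$ and $\gamma\le x_n\le m$. In every case $x_n$ is a supergradient of $V_0$ at $z_n$. Also, $\sum_n\sigma_nV_0(z_n)=W$.

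For $0<\delta<q/2$, let $U(z)=V_0(z)+\delta z$ and
$$p(y)=\begin{cases}0,&y\le q-2\delta;\\ (y-q+2\delta)^2/(4\delta),&q-2\delta\le y\le q;\\ \delta+y-q,&y\ge q.\end{cases}$$
Assumptions 1 and 2 hold, with $p(q)=\delta$ and $p'(q)=1$. Thus $V=V_0$, and $\boldsymbol x$ is a Nash equilibrium. By (6), $S(\boldsymbol x)=\Pi+W$ and $S^*\ge U(1)-C(1)=\Pi+B$. Since $0\le\Pi\le\delta q$, the result follows as $\delta\to0$. □

For the rest of the proof, let $b_n=\min\{\sigma_n,h\}$ solve (2) at $r=\rho$. Write $H=H_{\boldsymbol\sigma}(\rho)$, and put
$$\phi=\frac{2-\rho}{N+2/\rho}.$$
This definition and (4) give
$$H=(2-\rho)\phi=(N+2/\rho)\phi^2,\qquad\frac{\rho+N\phi}2=1-\frac\phi\rho. \tag{11}$$

*Proof of Claim 1.* Choose $t$ with $U(t)-C(t)=S^*$. Completing the square gives
$$\frac\rho2\big((t-q)^+\big)^2\ge\phi t(t-q)-\frac{\phi^2t^2}{2\rho}.$$
We combine this with (7) and (8), and then minimize over each $x_n$ separately:
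$$\begin{aligned}
S(\boldsymbol x)-\rho S^*&\ge s\Big[\sum_n\big(x_n^2-t(b_n+\phi)x_n\big)+t^2\Big(\phi-\frac{\phi^2}{2\rho}\Big)\Big]\\
&\ge\frac{st^2}4\Big[4\phi-\frac{2\phi^2}\rho-\sum_n(b_n+\phi)^2\Big]\\
&=\frac{st^2}4\Big[2(2-\rho)\phi-\Big(N+\frac2\rho\Big)\phi^2-H\Big]=0 .
\end{aligned}$$

*Proof of Claim 2.* Take $\gamma=m=1/(N+1)$ in Lemma 4. Then $W=Nm^2$ and $B=(N+\frac12)m^2$, so $E(\boldsymbol\sigma)\le2N/(2N+1)$.

For the other bound, take $m=h$. For $0\le\gamma\le h$, the total in Lemma 4 is $q(\gamma)=\rho+\sum_n(\gamma-\sigma_n)^+$, and it is at least $N\gamma$. By (3) and (4),
$$q(\gamma)+\frac{2\gamma}\rho\ge\gamma\Big(N+\frac2\rho\Big)\ge\frac{\gamma(2-\rho)^2}{\rho h}.$$
The left side equals $\rho<1$ at $\gamma=0$, and exceeds $1$ at $\gamma=h$. Choose $\gamma\in(0,h)$ at which it equals $1$. Then $\gamma(2-\rho)^2\le\rho h$, and $d=1-q=2\gamma/\rho$ lies in $(0,1-\rho]$.

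We have $W=\rho h+\gamma(1-\rho-d)$ and $B=h-\gamma d/\rho$. Therefore
$$4\rho B-3W=\rho h-\gamma\big(3(1-\rho)+d\big)\ge\rho h-4\gamma(1-\rho)\ge\rho h-\gamma(2-\rho)^2\ge0 .$$
Since $W>0$, we conclude that $B>0$ and $W/B\le4\rho/3$.

*Proof of Claim 3.* If $N=1$, then $\rho=2/3$ and Claims 1 and 2 suffice. Let $N\ge2$ and $\epsilon=\min_n\sigma_n$. We must have $\epsilon<\rho/N$. Otherwise $H=\rho^2/N$, and (4) gives $\rho=2N/(2N+1)$, contrary to the hypothesis.

We next show that $\epsilon\le\phi$. If $N\ge3$, then $\rho\le1-1/N$, and so
$$\phi=\frac{\rho(2-\rho)}{N\rho+2}\ge\frac\rho N>\epsilon.$$
If $N=2$, then $\rho\le2/3$, so that $\phi\ge2\rho/5$ and $H=(2-\rho)\phi\ge4\rho^2/5$. Were $\epsilon>\phi$, the weights $2\rho/5$ for the smaller player and $3\rho/5$ for the larger would be feasible in (2). This would give $H\le13\rho^2/25$, a contradiction.

Since $\epsilon<\rho/N\le h$ and $\rho<1$, there are exactly two sizes, and $h$ lies strictly between them. Also $\phi=H/(2-\rho)\le h$ by (3). Apply Lemma 4 with
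$$\gamma=\frac{\epsilon+\phi}2,\qquad m=\frac{h+\phi}2. \tag{12}$$
Then $\epsilon\le\gamma\le m\le h$, so $x_n=(b_n+\phi)/2$ for all $n$. By (11), $1-q=\phi/\rho>0$. For players of either size,
$$\sigma_nV_0(z_n)=b_nm+x_n^2-b_nx_n. \tag{13}$$
Indeed, both sides equal $m^2$ for a large player, and $m\epsilon+\gamma(\gamma-\epsilon)$ for a small one. Summing (13) and using (11),
$$W=\rho m+\frac{N\phi^2-H}4=\rho m-\frac{\phi^2}{2\rho}=\rho B .$$
Hence $B>0$ and $E(\boldsymbol\sigma)\le\rho$. □

If every size is at least $2/(2N+1)$, then $\rho=2N/(2N+1)$ solves (4), and Claims 1 and 2 give $E(\boldsymbol\sigma)=2N/(2N+1)$. Theorem 2 thus contains Corollaries 8 and 10 of [10], and shows that slightly unequal sizes leave their constant unchanged. We now determine how much inequality the constant $2/3$ can tolerate. The *size ratio* of $\boldsymbol\sigma$ is $\max_n\sigma_n/\min_n\sigma_n$.

**Corollary 5** *Let $K^*=(13+3\sqrt{15})/2$. For any number of players, if the size ratio is at most $K^*$, then $E(\boldsymbol\sigma)\ge2/3$. For two players with size ratio greater than $K^*$, we have $E(\boldsymbol\sigma)<2/3$.*

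*Proof.* By (5), $\rho(\boldsymbol\sigma)\ge2/3$ if and only if
$$9(N+3)H_{\boldsymbol\sigma}(2/3)\le16. \tag{14}$$
Define
$$G(y)=16(K+y)^2-(y+4)\big[(2K-y)^2+9y\big]=y\big[-y^2+(4K+3)y-4K^2+48K-36\big].$$
Then $G(1)=-2(2K^2-26K+17)$, and the larger root of this expression is $K^*$.

For two players with size ratio $K\ge2$, we have $9H_{\boldsymbol\sigma}(2/3)=[(2K-1)^2+9]/(K+1)^2$. Thus (14) is equivalent to $G(1)\ge0$, which fails for $K>K^*$. Claim 3 of Theorem 2 then gives $E(\boldsymbol\sigma)=\rho(\boldsymbol\sigma)<2/3$.

Now let $K=K^*$, so that $G(y)=y(y-1)(4K+2-y)$. A vector with size ratio at most $K$ is proportional to a point of the cube $[1,K]^N$. It is therefore a convex combination of normalized vertices of that cube. By quasiconcavity, it suffices to prove (14) for $\ell$ players of size $K/T$ and $j$ players of size $1/T$, where $T=\ell K+j$.

If all sizes are at least $2/(3N)$, then $9H_{\boldsymbol\sigma}(2/3)=4/N$, and (14) holds. Otherwise $\ell,j\ge1$, and $y=j/\ell$ satisfies $y<2K-3$. Assign weight $1/T$ to each small player and $(2K-y)/(3T)$ to each large player. These weights are feasible in (2), so (14) follows if
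$$16(K+y)^2-\Big(y+1+\frac3\ell\Big)\big[(2K-y)^2+9y\big]\ge0 .$$
The left side is at least $G(y)$, which is nonnegative for $1\le y<2K-3$. If $y<1$, then $\ell\ge2$, and the left side is at least
$$G(y)+\tfrac32(2K-1)^2\ge-\tfrac14(4K+2)+\tfrac32(2K-1)^2>0 .$$
This proves (14), and Claim 1 of Theorem 2 completes the proof. □

We return to coalitions. Let $e(M)$ be the minimum of $E(\boldsymbol\sigma)$ over the size vectors of all partitions of $M$ identical consumers. Let $\boldsymbol\sigma^{M,N}=(M-N+1,1,\dots,1)/M$ be the size vector of one cartel and $N-1$ outsiders. A dominant player with a fringe is also the extremal pattern in [10, Theorem 12].

**Corollary 6** *For $M\ge2$, we have $e(M)=\min_{1\le N<M}\rho_{M,N}$, where $\rho_{M,N}$ is the unique solution in $[N/M,1)$ of*
$$\Big(N+\frac2\rho\Big)\big[(M\rho-N+1)^2+N-1\big]=M^2(2-\rho)^2. \tag{15}$$
*Furthermore, $e(M)=2/3$ for $M\le13$, and $e(M)<2/3$ for $M\ge14$. With $\omega=3M^{-1/3}$, every $M$ satisfies*
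$$\omega-2\omega^2\le e(M)\le\omega. \tag{16}$$

*Proof.* The size vector of a partition into $N$ coalitions is a convex combination of permutations of $\boldsymbol\sigma^{M,N}$. By quasiconcavity and Claim 1 of Theorem 2, $e(M)\ge\min_N\rho(\boldsymbol\sigma^{M,N})$. This minimum is at most $2/3$, the value at $N=1$. Claim 3 therefore applies to a minimizing $N$, and gives equality. For $M\ge2$ the value at $N=M$ exceeds $2/3$ and may be omitted.

Let $N<M$. At $r=N/M\le2N/(2N+1)$ the index equals $r^2/N$, so (5) gives $\rho(\boldsymbol\sigma^{M,N})\ge N/M$. For $r\ge N/M$ the index equals $[(Mr-N+1)^2+N-1]/M^2$. Thus (4) becomes (15).

If $M\le13$, every partition has size ratio at most $12<K^*$. If $M\ge14$, the partition $(M-1,1)$ has size ratio at least $13>K^*$. The threshold follows from Corollary 5.

Both bounds in (16) are trivial for $M<8$, so let $M\ge8$. For the lower bound, write $\rho=\rho_{M,N}$, $j=N-1$, and $h=\rho-j/M$, so that $H=h^2+j/M^2$. Using (4), $H\le\rho^2$, and $j/M\le\rho$, we obtain
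$$(2-\rho)^2=jH+(1+2/\rho)H\le jh^2+2\rho^2+2\rho .$$
Thus $jh^2\ge4(1-2\rho)$. On the other hand, $jh^2=M(\rho-h)h^2\le4M\rho^3/27$. Hence $(\rho/\omega)^3\ge1-2\rho$. If $\rho<\omega$, it follows that $\rho/\omega\ge(\rho/\omega)^3\ge1-2\omega$.

For the upper bound, put $m=M^{-1/3}\le1/2$, $j=\lfloor m^{-2}\rfloor$, and $\gamma=(1-m)/j$. Since $1-m^2\le jm^2\le1$, we have $1/M\le\gamma\le m\le1-j/M$. Apply Lemma 4 to one cartel and $j$ outsiders. Then $q=1$ and $B=m$, so
$$e(M)\le m+\frac jM+\frac{(1-m)^2}{jm}\le3m=\omega .\qquad\square$$

For identical players, the bound $2N/(2N+1)$ gives a competitive limit that is uniform over utility and price functions. The next theorem shows that this uniformity is lost at every fixed size ratio above one, even though each player becomes negligible. The utility and price functions in its worst case examples vary with $N$. For $K\ge1$, define
$$L(K)=\max_{1\le\tau\le\sqrt K}\Big(1-\frac{\tau^2}K\Big)\frac{\tau-1}{\tau+1}.$$

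**Theorem 7** *Let $e_N(K)$ be the infimum of $E(\boldsymbol\sigma)$ over vectors of $N$ sizes with size ratio at most $K$. Then*
$$e_N(K)\ge\frac{2N}{2N+K}\big(1-L(K)\big),\qquad\lim_{N\to\infty}e_N(K)=1-L(K).$$

*Proof.* Let $\boldsymbol x$ be a Nash equilibrium. If $s=0$ or $q=0$, Lemma 3 with $r=1$ shows that $\boldsymbol x$ is efficient. Assume that $s,q>0$. Let $z_-$ and $z_+$ be the smallest and largest intensities, and let $x_-$ and $x_+$ be the quantities of players who have them. Since $q=\sum_n\sigma_nz_n$, we have $z_-\le q\le z_+$.

We first bound the loss due to the total quantity. The function $V$ has a supergradient $\beta$ at $q$ with $0\le\beta\le sx_-$. Since $V(0)\ge0$, we have $\beta q\le V(q)$. Every size is at most $K/N$, so $x_-\le Kq/N$. By (6) and (7),
$$S^*\le\Pi+V(q)+\frac{\beta^2}{2s}\le\Pi+V(q)+\frac{\beta x_-}2\le\Big(1+\frac K{2N}\Big)\big(\Pi+V(q)\big).$$
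To prove the lower bound on $e_N(K)$, it remains to show that
$$\sum_n\sigma_nV(z_n)\ge\big(1-L(K)\big)V(q). \tag{17}$$

This is clear if all intensities are equal. Otherwise $z_-<q<z_+$, and monotonicity of supergradients gives $x_-\ge x_+>0$. Put $\tau=\sqrt{z_+/z_-}$. Then $\tau^2/K\le x_+/x_-\le1$.

Let $\mu$ be the slope of the chord of $V$ on $[z_-,q]$. By concavity, $\mu\le sx_-$ and $\mu\le V(q)/q$. The chord on $[q,z_+]$ has slope at least $sx_+\ge\mu\tau^2/K$. Finally, $\sum_n\sigma_nV(z_n)$ is at least the value at $q$ of the chord on $[z_-,z_+]$. These facts give
$$V(q)-\sum_n\sigma_nV(z_n)\le\Big(1-\frac{\tau^2}K\Big)\frac{V(q)}q\cdot\frac{(q-z_-)(z_+-q)}{z_+-z_-}.$$
Now
$$\frac{(q-z_-)(z_+-q)}q=z_-+z_+-q-\frac{z_-z_+}q\le\big(\sqrt{z_+}-\sqrt{z_-}\big)^2=(z_+-z_-)\frac{\tau-1}{\tau+1},$$
and (17) follows.

For the matching examples, fix a maximizer $\tau$ in the definition of $L(K)$. Take $j$ players of size $\kappa$ and $N-j$ of size $K\kappa$, where $\kappa=1/(j+(N-j)K)$. Choose $j$ as large as possible subject to $f=j\kappa\le1/(\tau+1)$. Then $f=1/(\tau+1)-O(1/N)$.

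Apply Lemma 4 with $\gamma=\tau\kappa$ and $m=K\kappa/\tau$, so that $\kappa\le\gamma\le m\le K\kappa$. The total $q=(1-f)/\tau+f\tau$ satisfies $0\le1-q=O(1/N)$, while $m\ge1/(\tau N)$. Hence $B/m\to1$, and
$$\frac Wm=\frac{1-f}\tau+f+\frac{\tau^2}Kf(\tau-1)\longrightarrow\frac2{\tau+1}+\frac{\tau^2}K\cdot\frac{\tau-1}{\tau+1}=1-L(K).\qquad\square$$

We have $L(K)>0$ for every $K>1$. For example, $L(10)=1/5$, attained at $\tau=2$.

We close this section with affine price functions, for which the same index applies. Let $E_A(\boldsymbol\sigma)$ be defined like $E(\boldsymbol\sigma)$, but with $p(y)=ay+c$ for some $a>0$ and $c\ge0$. Let $\rho_A(\boldsymbol\sigma)$ be the solution $r\in(0,1)$ of
$$H_{\boldsymbol\sigma}(r)=\frac{r^2}{N+2}+2r(1-r). \tag{18}$$
After division by $r^2$, the left side is nondecreasing and lies in $[1/N,1]$, while the right side decreases from infinity to $1/(N+2)$. The solution therefore exists and is unique. As before, it is symmetric and quasiconcave in $\boldsymbol\sigma$.

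**Theorem 8** *For every $\boldsymbol\sigma$, we have $E_A(\boldsymbol\sigma)\ge\rho_A(\boldsymbol\sigma)$. Equality holds if the sizes take at most two distinct values and $\rho_A(\boldsymbol\sigma)\le3/4$. The minimum of $E_A$ over all partitions of $M$ identical consumers is $\min_{1\le N\le M}\rho_A(\boldsymbol\sigma^{M,N})$, and it tends to $2/3$ as $M\to\infty$.*

*Proof.* Let $r=\rho_A(\boldsymbol\sigma)$, let $b_n=\min\{\sigma_n,h\}$ solve (2) with value $H$, and put $\phi=r/(N+2)$. For an affine price function, $s=a$, $\Pi=aq^2/2$, and $D(t)=a(t-q)^2/2$. Completing squares, the right side of (8) equals $a$ times
$$\sum_n\Big(x_n-\frac{t(b_n+\phi)}2\Big)^2+\frac12\big(q-t(r-\phi)\big)^2+\frac{t^2}4\Big[2r(1-r)+\frac{r^2}{N+2}-H\Big]. \tag{19}$$
The last term vanishes by (18), which proves the lower bound.

Now suppose that there are at most two sizes and that $r\le3/4$. Let $\epsilon$ be the smallest size. We claim that $\epsilon\le\phi$ when $N\ge2$. If not, the numbers $b_n-\phi$ are positive and sum to $2\phi$, so $H\le(N+8)\phi^2$. By (18), $r(1-r)\le3\phi^2\le3r^2/16$, which contradicts $r\le3/4$.

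Thus for $N\ge2$ we have $\epsilon\le\phi<h<\max_n\sigma_n$, and we define $\gamma$ and $m$ by (12). For $N=1$, take $\gamma=m=(h+\phi)/2$. In both cases the quantities of Lemma 4 are $x_n=(b_n+\phi)/2$, their total is $q=r-\phi$, and (13) holds.

Let $p(y)=y$ and $U(z)=V_0(z)+qz$. Then $\boldsymbol x$ is a Nash equilibrium. At $t=1$, (13) gives equality in (9) and hence in (8), and (19) vanishes. Therefore $0<S(\boldsymbol x)=r(U(1)-C(1))\le rS^*$.

The formula for partitions follows as in Corollary 6, since $\rho_A=3/4$ when $N=1$. We always have $\rho_A\ge2/3$, because $H_{\boldsymbol\sigma}(r)\le r^2$. Finally, fix $r\in(2/3,1)$ and take $\boldsymbol\sigma=\boldsymbol\sigma^{M,N}$ with $N=\lfloor\sqrt M\rfloor$. As $M\to\infty$, the left side of (18) tends to $r^2$, and the right side tends to $2r(1-r)<r^2$. Hence $\rho_A(\boldsymbol\sigma^{M,N})<r$ for all large $M$. □

Replacing the index in (18) by its upper bound $r^2$ gives $(2N+4)/(3N+5)$, the known guarantee for $N$ arbitrary players (see [12]). The tight examples for the constant $2/3$ in [10, Theorem 12] use consumers with different linear utilities; see also [9]. Theorem 8 shows that this constant cannot be improved even when the players are coalitions of identical consumers.

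## 3 Cournot Oligopoly

We now let the players be producers. Producer $n$ has size $\sigma_n$ and cost $\sigma_nC(x_n/\sigma_n)$, and sells at the price $p(q)$. In this section $C$ denotes the common technology and $p$ the inverse demand curve.

**Assumption 3** *The function $C$ is convex, nondecreasing, and continuously differentiable on $[0,\infty)$, with $C(0)=0$.*

**Assumption 4** *The function $p$ is concave, nonincreasing, and differentiable on $[0,\infty)$, with $p(0)>0$ and $p(q)\to-\infty$ as $q\to\infty$. Its unique zero is denoted by $q_{\max}$.*

The payoff to producer $n$ is $x_np(q)-\sigma_nC(z_n)$, and the aggregate surplus is $\int_0^qp(y)\,dy-\sum_n\sigma_nC(z_n)$.

We use the correspondence of [10, Theorem 15], which subtracts prices and marginal costs from a large constant. That construction truncates all marginal costs at the same quantity, and so need not preserve a common technology. We truncate them at the same intensity instead.

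**Theorem 9** *Theorems 2, 7, and 8 and Corollaries 5 and 6 hold for Cournot oligopoly, with Assumptions 3 and 4 in place of Assumptions 1 and 2. In Theorem 8, affine demand curves replace affine supply curves.*

*Proof.* Consider an oligopoly, and put $Z=q_{\max}/\min_n\sigma_n$ and $\Gamma=\max\{p(0),C'(Z)\}$. Let $\hat p=\Gamma-p$. Let $\hat U(z)=\Gamma z-C(z)$ on $[0,Z]$, and extend $\hat U$ beyond $Z$ by its tangent. Then $\hat U$ and $\hat p$ satisfy Assumptions 1 and 2.

Whenever $q\le q_{\max}$, all intensities are at most $Z$. At such vectors the two games have the same surplus and the same first order conditions. Every oligopoly equilibrium has $q\le q_{\max}$, since otherwise an active producer would have a negative payoff. It is therefore an equilibrium of the oligopsony, with the same surplus. An efficient oligopoly allocation also has $q\le q_{\max}$, so the maximal surplus of the oligopsony is at least that of the oligopoly. Thus every lower bound on efficiency in Section 2 carries over.

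For the upper bounds, Proposition 1 lets us take the examples of Section 2 to have a continuously differentiable utility $\hat U$ with $\hat U(0)=0$. Let $\hat p$ be the price function of such an example, and choose $\Gamma>\max\{\hat U'(0),\hat p(0)\}$. Then $C(z)=\Gamma z-\hat U(z)$ and $p=\Gamma-\hat p$ satisfy Assumptions 3 and 4. The two games have equal payoffs and equal surplus at every $\boldsymbol x$, so every example carries over.

Both transformations preserve the sizes, and both take affine price functions to affine price functions. □

In particular, consider an industry of $M$ identical plants under Assumptions 3 and 4. If $M\le13$, every assignment of plants to owners retains at least $2/3$ of the maximal surplus. This can fail when one firm owns thirteen plants and a rival owns one. For large $M$, the worst case is $(3+o(1))M^{-1/3}$. In such a market, a merger to monopoly multiplies the aggregate surplus by a factor of order $M^{1/3}$, although it makes no plant more productive.

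## 4 Conclusion

The guarantees of [10] for one player and for identical players depend on equality of size as well as on a common technology. For differentiable convex supply or concave demand, the constant $2/3$ survives exactly up to the size ratio $(13+3\sqrt{15})/2$, and the uniform competitive limit survives at no fixed ratio above one. Over all coalition structures of $M$ identical participants, the worst case is given by (15) and is asymptotic to $3M^{-1/3}$.

Two questions remain open. For a general size vector we have determined $E(\boldsymbol\sigma)$ only to within a factor of $4/3$. We have also taken the coalition structure as given. The cartel of Example 1 benefits every consumer, but its outsiders gain more than its members, and we do not know the worst case among structures that no member wishes to leave.
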